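# An Exact Unified Convergence Criterion for the Majorizing Sequences of Single-Step Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros gave one sufficient convergence criterion for a twelve-parameter majorizing sequence that covers Newton, secant and Newton-type methods. We determine the exact convergence threshold of this sequence, under a nondegeneracy assumption that holds in every nontrivial case covered by his theorem. First, we prove an explicit criterion that contains the earlier one and also applies to parameters for which the earlier one admits no initial step. The threshold is the increasing limit of the bounds given by this criterion, and we estimate the error of these bounds. No semialgebraic criterion is exact for the whole family, even up to a constant factor. For the secant and Newton-type methods we obtain closed-form criteria under explicit inequalities between the Lipschitz constants. Throughout, optimality refers to the majorizing sequence.

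**Keywords:** single-step methods; Banach space; majorizing sequence; necessary and sufficient convergence criterion

## 1. Introduction

Let $X,Y$ be Banach spaces and $F:\Omega\subseteq X\to Y$. A solution $x^*$ of
$$F(x)=0 \tag{1}$$
is usually approximated by an iteration
$$x_{m+1}=x_m-L_m^{-1}F(x_m), \tag{2}$$
where the $L_m$ are bounded linear operators. Three standard choices are:

- Newton's method: $L_m=F'(x_m)$.
- The secant method: $L_m=[x_m,x_{m-1};F]$, a divided difference.
- Newton-type methods: $L_m=L(x_m)$, an approximation of $F'(x_m)$.

A semilocal analysis seeks a convergent real sequence with $\|x_{m+1}-x_m\|\le t_{m+1}-t_m$. Argyros [1] observed that the sequences used for such methods have the common form
$$t_{m+2}=t_{m+1}+\frac{a_1(t_{m+1}-t_m)+a_2(t_m-t_{m-1})+a_3t_{m+1}+a_4t_m+a_5t_{m-1}+a_6}{1-\big(b_1(t_{m+1}-t_m)+b_2(t_m-t_{m-1})+b_3t_{m+1}+b_4t_m+b_5t_{m-1}+b_6\big)}(t_{m+1}-t_m) \tag{3}$$
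for $m\ge1$, with $a_i,b_i\ge0$. In [1], $t_2$ comes from a first step with its own parameters. We cover every such first step by regarding $t_0$, $t_1$ and $\mu=t_2-t_1$ as data. We call $\mu$ *admissible* if all denominators in (3) are positive and $\{t_m\}$ has a finite limit $t^*$.

The classical criteria of Kantorovich [2], Dennis [3], Yamamoto [4], and Potra and Pták [5] concern special parameters, for which (3) has a quadratic invariant. Criteria that separate Lipschitz from center-Lipschitz constants were developed in [6–8], mainly by comparison with a geometric progression. The unified criterion [1] (Theorem 2) is of this kind, and it is only sufficient. The convergence region of Newton's majorizing sequence was studied in [9]. Galperin [10] described the convergence domain of a secant majorant by a functional equation.

We address three questions about the full family (3).

- Q1 Is there an explicit unified criterion that goes beyond geometric comparison?
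- Q2 Exactly which $\mu$ are admissible?
- Q3 Can they be described by finitely many algebraic inequalities?

Under the nondegeneracy assumptions (5) below, Theorem 1 answers Q1 and Theorem 2 answers Q2. Theorem 3 shows that the answer to Q3 is no. The main tool is a pair of linear identities with nonnegative coefficients along the sequence. The cubic $h$ that appears in them is taken from [1]. The device of testing a criterion after finitely many steps occurs in [6].

Section 2 contains the convergence analysis and its application to the three methods. Section 3 gives examples, and Section 4 concludes.

## 2. Majorizing Sequences and Convergence Analysis

Put $s_m=t_{m+1}-t_m$, so that $s_1=\mu$, and
$$\alpha_0=a_1+a_3,\quad \alpha_1=a_2+a_3+a_4,\quad A=a_3+a_4+a_5,$$
$$\beta_0=b_1+b_3,\quad \beta_1=b_2+b_3+b_4,\quad B=b_3+b_4+b_5.$$
Then (3) reads $s_{m+1}=N_ms_m/D_m$, where
$$N_m=a_6+At_{m-1}+\alpha_1s_{m-1}+\alpha_0s_m,\qquad D_m=1-b_6-Bt_{m-1}-\beta_1s_{m-1}-\beta_0s_m. \tag{4}$$
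We assume throughout that
$$\sigma:=A+B>0,\qquad \mu>0,\qquad N_1>0,\qquad 0\le t_0\le t_1<T:=\frac{1-a_6-b_6}{\sigma}. \tag{5}$$
If $\mu N_1=0$, the sequence is stationary from $t_2$ on. The inequality $t_1<T$ is necessary for convergence, by Lemma 2 below. Under (5), $N_m$ and $s_m$ are positive for $m\ge1$, as long as the preceding denominators are positive.

Set $e_m=T-t_m$ and $\nu=a_6+AT=1-b_6-BT\ge0$. Then
$$N_m=\nu-Ae_{m-1}+\alpha_1s_{m-1}+\alpha_0s_m,\qquad D_m=\nu+Be_{m-1}-\beta_1s_{m-1}-\beta_0s_m. \tag{6}$$

For $\delta\in(0,1)$, define
$$k=\frac{A+\delta B}{1-\delta},\qquad k_0=\alpha_0+\delta\beta_0,\qquad \hat k=\max\{k,k_0\},$$
$$h(\delta)=(1-\delta)(k-\alpha_1-\delta\beta_1-\delta k_0),$$
$$b=\min\Big\{\hat k,\ B-\frac{1-\delta}{\delta}(\beta_0-B)_+-\frac{1-\delta}{\delta^2}(\beta_1-B)_+\Big\},$$
where $x_+=\max\{x,0\}$. The function $h$ is the cubic (14) of [1], and $h(1)=\sigma$. If $\sigma=0$, it has no least zero in $(0,1)$. Thus, the theorem in [1] also requires $\sigma>0$.

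For $e\ge0$, let
$$P(e)=(1+be/\nu)^{-\hat k/b}\quad\text{if }\nu>0\text{ and }\nu+be>0,$$
read as $\exp(-\hat ke/\nu)$ when $b=0$. Let $P(e)=0$ otherwise. The function $P$ is nonincreasing, with values in $[0,1]$. Put
$$\Psi(e)=(1-\delta)\Big(e-\frac{\nu}{k}\big(1-P(e)\big)\Big),\qquad \Lambda(e)=(1-\delta)\nu P(e), \tag{7}$$
$$V_m=N_m-\delta D_m,\qquad Z_m=(1-\delta)\nu+k\big(s_m-(1-\delta)e_m\big).$$
Notice that $s_m\le\Psi(e_m)$ is equivalent to $Z_m\le\Lambda(e_m)$.

**Lemma 1.** *(a) Let $d_m=s_{m+1}-\delta s_m$. As long as the sequence is defined, $d_m=s_mV_m/D_m$ for $m\ge1$, and for $m\ge0$,*
$$Z_{m+1}=Z_m+kd_m,\qquad V_{m+1}=Z_m+k_0d_m-\frac{h(\delta)}{1-\delta}s_m. \tag{8}$$

*(b) Let $c_0=\alpha_0-\sigma/2$, $c_1=\alpha_1+\beta_0-\sigma$, $c_2=\beta_1-B$ and $Q_m=s_m(c_0s_m+c_1s_{m-1}+c_2s_{m-2})$. If $\mu$ is admissible and $e_\infty=T-t^*$, then for $n\ge2$,*
$$N_{n-1}s_{n-1}=D_{n-1}s_n=\frac\sigma2(e_n^2-e_\infty^2)-\sum_{m\ge n}Q_m. \tag{9}$$

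**Proof.** (a) The formula for $d_m$ restates the recurrence. The first identity in (8) follows from $e_{m+1}=e_m-s_m$. By (6),
$$V_{m+1}-Z_m=(\alpha_1+\delta\beta_1-k)s_m+k_0s_{m+1},$$
which is the second identity.

(b) By (6), for $m\ge2$,
$$D_{m-1}-N_m=\tfrac\sigma2(e_m+e_{m+1})-c_0s_m-c_1s_{m-1}-c_2s_{m-2}.$$
Multiplying by $s_m$ gives $D_{m-1}s_m-D_ms_{m+1}=\frac\sigma2(e_m^2-e_{m+1}^2)-Q_m$. Sum over $m\ge n$. $\square$

For $n\ge0$, we introduce the following criterion.

**(C$_n$)** The numbers $D_1,\dots,D_n$ and $e_n$ are positive, and
$$s_n\le\Psi(e_n),\qquad s_{n+1}\le\Psi(e_{n+1}). \tag{10}$$
If $k_0>k$, we also require $V_{n+1}\le\Lambda(e_{n+1})$.

**Theorem 1.** *Assume (5), and let $\delta\in(0,1)$ satisfy $h(\delta)\ge0$. If (C$_n$) holds for some $n$, then it holds for every larger index, $\mu$ is admissible, and $t^*\le T$.*

**Proof.** Put $m=n+1$. Since $\Psi(e)\le(1-\delta)e$, condition (10) gives $e_{m+1}\ge\delta e_m\ge\delta^2e_{m-1}>0$ and
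$$s_m\le\frac{1-\delta}{\delta}e_{m+1},\qquad s_{m-1}\le\frac{1-\delta}{\delta^2}e_{m+1}.$$
Therefore,
$$D_m=\nu+Be_{m+1}-(\beta_0-B)s_m-(\beta_1-B)s_{m-1}\ge\nu+be_{m+1}. \tag{11}$$

We have $Z_m\le\Lambda(e_m)$. We also have $V_m\le\Lambda(e_m)$. This is assumed if $k_0>k$. Otherwise, (8) and the monotonicity of $\Lambda$ give
$$V_m\le\Big(1-\frac{k_0}k\Big)Z_{m-1}+\frac{k_0}kZ_m\le\Lambda(e_m).$$

Suppose $\Lambda(e_m)=0$. Then $\delta D_m\ge N_m>0$ and $d_m\le0$. By (8), $\max\{V_{m+1},Z_{m+1}\}\le0\le\Lambda(e_{m+1})$.

Suppose $\Lambda(e_m)>0$. Then $\nu+be>0$ on $[0,e_m]$, so $D_m>0$ by (11). With $u=s_m/(\nu+be_{m+1})$, we have $d_m\le u\Lambda(e_m)$. Hence,
$$\max\{V_{m+1},Z_{m+1}\}\le(1+\hat ku)\Lambda(e_m)\le(1+bu)^{\hat k/b}\Lambda(e_m)=\Lambda(e_{m+1}).$$
The second inequality is Bernoulli's: $1+bu>0$, and the exponent is negative or at least one. For $b=0$, use $1+\hat ku\le\exp(\hat ku)$.

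In both cases, (C$_{n+1}$) holds. By induction, all denominators are positive, and $\{t_m\}$ is nondecreasing and bounded by $T$. $\square$

**Remark 1.** In our notation, the proof of [1] (Theorem 2) rests on the conditions
$$h(\delta)=0,\qquad V_1\le0,\qquad Z_1\le0. \tag{12}$$
The second is the inequality $\delta_1\le\delta$ of that paper. The number $Z_1$ is the limit of its recurrent functions at $\delta$, once misprints in their formulas are corrected. We take (12) as the meaning of that criterion.

By (8), conditions (12) give $V_m,Z_m\le0$ for all $m\ge1$. Hence they imply (C$_1$), together with the earlier estimates $s_{m+1}\le\delta s_m$ and
$$t^*\le t_1+\frac{\mu}{1-\delta}\le T-\frac\nu k. \tag{13}$$
Theorem 1 replaces the zero upper bounds in (12) by $\Lambda$, and it does not need a zero of $h$. By (13), no $\mu>0$ satisfies (12) when $e_1\le\nu/k$.

Next, we find all admissible values of $\mu$. The parameters and $t_0,t_1$ are kept fixed.

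**Lemma 2.** *Let $\mu'$ be admissible, and mark its sequence by primes. Its limit is at most $T$. For $0<\theta\le1$, the value $\mu=\theta\mu'$ is admissible, and the ratios $\rho_m=s_m/s_m'$ satisfy $\theta=\rho_1\ge\rho_2\ge\cdots$.*

**Proof.** If the limit exceeded $T$, then $N_m'-D_m'$ would have a positive limit by (6). The positive steps $s_m'$ would eventually increase, which is impossible.

By (4), $N_m$ is nondecreasing and $D_m$ is nonincreasing in $s_1,\dots,s_m$. Induction gives $N_m\le N_m'$, $D_m\ge D_m'$ and $\rho_{m+1}\le\rho_m$. $\square$

Call $\delta\in(0,1)$ *regular* if $h(\delta)\ge0$, $k\ge k_0$ and $k+b>0$. Every $\delta$ close enough to $1$ is regular, since $h(\delta)\to\sigma$, $k\to\infty$ and $b\to B$.

For regular $\delta$, the function $\Psi$ is continuous, convex and strictly increasing, with $\Psi(0)=0$. Indeed, $\Psi(e)=(1-\delta)e$ if $\nu=0$. If $\nu>0$, then $P$ is convex and
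$$\Psi(e)=\frac{(1-\delta)(k+b)}{2\nu}e^2+O(e^3)\qquad(e\to0). \tag{14}$$

The extra assumption in the next theorem only says that $D_1>0$ for small $\mu$. Without it, no $\mu$ is admissible.

**Theorem 2.** *Assume (5) and $b_6+Bt_0+\beta_1s_0<1$, and fix a regular $\delta$. For each $n\ge1$, the values of $\mu$ satisfying (C$_n$) form an interval $(0,\mu_n]$. Its endpoint is the only admissible solution of*
$$\max\{s_n-\Psi(e_n),\ s_{n+1}-\Psi(e_{n+1})\}=0. \tag{15}$$
*The sequence $\{\mu_n\}$ is nondecreasing, and its limit $\mu^*$ has the following properties.*

*(a) The value $\mu$ is admissible if and only if $\mu\le\mu^*$.*

*(b) We have $t^*<T$ for $\mu<\mu^*$, and $t^*=T$ for $\mu=\mu^*$.*

*(c) If $\nu=0$, then $\mu_n\le\mu^*\le(1-\delta)^{-1/f_n}\mu_n$, where $f_0=0$, $f_1=1,\dots$ are the Fibonacci numbers.*

*(d) If $\nu>0$, then $\mu^*-\mu_n=O(n^{-2})$. This improves to $O(n^{-3})$ if $\beta_0,\beta_1\le B\le k$. The implied constants depend on the fixed data and on $\delta$. For $\mu=\mu^*$, we have $T-t_m\sim2\nu/(\sigma m)$.*

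**Proof.** Define $\mu^*$ as the supremum of the admissible values. We will show that $\mu_n\to\mu^*$.

As $\mu\downarrow0$, we have $s_1,s_2\to0$ and $e_2\to e_1>0$. Thus, (C$_1$) holds for small $\mu$. By Theorem 1 and Lemma 2, $0<\mu^*\le e_1$, and every $\mu\in(0,\mu^*)$ is admissible. For these values, $t_m\le T$ and
$$D_m=N_ms_m/s_{m+1}\ge N_ms_m/T.$$
Letting $\mu\uparrow\mu^*$, successively for $m=1,2,\dots$, shows that $\mu^*$ is admissible. This proves (a). We mark the sequence for $\mu^*$ by stars.

If $\mu$ is admissible and $t^*<T$, then $s_m\to0$ while $\Psi(e_m)\ge\Psi(e_\infty)>0$. Some (C$_n$) then holds with strict inequalities, so it also holds for slightly larger $\mu$. Hence $t^*=T$ at $\mu^*$. For $\mu=\theta\mu^*$ with $\theta<1$, Lemma 2 gives $e_\infty\ge(1-\theta)e_1>0$. This proves (b), and shows that every $\mu<\mu^*$ satisfies some (C$_n$).

By Lemma 2, the left side of (15) is strictly increasing on $(0,\mu^*]$. It is continuous and is negative for small $\mu$. It is nonnegative at $\mu^*$, since otherwise a larger value would be admissible. It therefore has exactly one zero $\mu_n$ in this interval. Theorem 1 gives $\mu_n\le\mu_{n+1}$, and the preceding paragraph gives $\mu_n\to\mu^*$.

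In the rest of the proof, $\mu=\theta\mu^*$, $\rho_m=s_m/s_m^*$ for $m\ge1$, and $\rho_0=1$.

(c) If $\nu=0$, then $a_6=A=0$ and $N_m=\alpha_0s_m+\alpha_1s_{m-1}$. Thus, $\rho_{m+1}\le\rho_m\rho_{m-1}$, which gives $\rho_m\le\theta^{f_m}$. Suppose that $\Gamma\ge1$ satisfies
$$s_m^*\le\Gamma(1-\delta)e_m^*\qquad(m\ge1). \tag{16}$$
For $\theta=\Gamma^{-1/f_n}$ and $m=n,n+1$, we obtain $s_m\le(1-\delta)e_m^*\le\Psi(e_m)$. Hence $\mu^*\le\Gamma^{1/f_n}\mu_n$. Since $s_m^*\le e_m^*$, we may take $\Gamma=1/(1-\delta)$.

(d) Both $N_m^*$ and $D_m^*$ tend to $\nu>0$, so $s_{m+1}^*/s_m^*\to1$. Since $e_m^*=\sum_{j\ge m}s_j^*$, it follows that $s_m^*=o(e_m^*)$ and $e_{m+1}^*\sim e_m^*$. With $c=|c_0|+|c_1|+|c_2|$, we have, uniformly in $\theta\le1$,
$$\sum_{m\ge n}|Q_m|\le c\,e_{n-2}^*\sup_{m\ge n}s_m^*. \tag{17}$$
The right side is $o((e_n^*)^2)$, so (9) yields $s_n^*\sim\sigma(e_n^*)^2/(2\nu)$. Consequently, $1/e_{n+1}^*-1/e_n^*\to\sigma/(2\nu)$. This proves the asymptotic formula. It also shows that $s_n^*=O(n^{-2})$ and that the right side of (17) is $O(n^{-3})$.

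We claim that, for some $\gamma>0$ independent of $\theta$,
$$e_\infty^2\ge\gamma(1-\theta). \tag{18}$$
Put $\Delta_m=s_m^*-s_m\ge0$. For $j\le m$, the inequality $\rho_j\ge\rho_m$ gives
$$0\le s_m^*s_j^*-s_ms_j\le(1-\rho_m^2)s_m^*s_j^*\le2\Delta_ms_j^*.$$
Subtract (9) for $\mu$ from (9) for $\mu^*$. Since $e_n\ge e_n^*$ and $N_{n-1}\le N_{n-1}^*$, we obtain
$$N_{n-1}^*\Delta_{n-1}\le\frac\sigma2e_\infty^2+2c\,e_{n-2}^*\sup_{m\ge n}\Delta_m.$$
Fix $n_0\ge2$ such that $N_{n-1}^*\ge\nu/2$ and $2ce_{n-2}^*\le\nu/4$ for all $n\ge n_0$. Let $S=\sup_{m\ge n_0-1}\Delta_m$, which is finite. Taking the supremum over $n\ge n_0$ gives $\nu S/4\le\sigma e_\infty^2/2$. Since $S\ge(1-\theta)s_{n_0}^*$, (18) follows.

By (14), $\Psi(e)\ge\gamma'e^2$ on $[0,e_1]$ for some $\gamma'>0$. Hence $\Psi(e_m)\ge\gamma\gamma'(1-\theta)$ for $m\ge1$, while $s_m\le s_m^*=O(m^{-2})$. Thus, (C$_n$) holds for $1-\theta=Cn^{-2}$, if $C$ is a large constant and $n$ is large.

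Finally, let $\beta_0,\beta_1\le B\le k$. Then $b=B$, $(1-\delta)(k+b)=\sigma$ and $D_m\ge\nu$. Also, $e_m\le e_\infty+e_m^*$. For $m=n,n+1$, formulas (9), (14) and (17) give
$$\nu\big(\Psi(e_m)-s_m\big)\ge\frac\sigma2e_\infty^2-C_1e_\infty^3-C_2n^{-3},$$
with constants independent of $\theta$ and $n$. As $\theta\uparrow1$, we have $e_\infty\to0$, because $e_\infty\le e_j\to e_j^*$ for each fixed $j$. By (18), the right side is nonnegative for $1-\theta=Cn^{-3}$, if $C$ is a large constant and $n$ is large. $\square$

**Remark 2.** By (13) and Theorem 2(b), criterion (12) reaches the threshold only when $\nu=V_1=Z_1=0$.

The passage to a limit in Theorem 2 cannot be replaced by an algebraic formula. Recall that a set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. This includes criteria written with radicals or with roots of polynomials, such as (12). Write $\varphi=(1+\sqrt5)/2$.

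**Theorem 3.** *Let $\mathcal S$ be a semialgebraic set of admissible tuples $(a_i,b_i,t_0,t_1,\mu)$. There is no constant $C\ge1$ such that $\mathcal S$ contains every tuple that satisfies the assumptions of Theorem 2 and $\mu\le\mu^*/C$.*

**Proof.** Take $t_0=0$, $t_1=p>0$, $a_2=1$ and $b_3=\varepsilon\in(0,1/p)$, with all other parameters zero. Then
$$s_{m+1}=\frac{s_ms_{m-1}}{1-\varepsilon t_{m+1}}.$$
For $\varepsilon=0$, the logarithms satisfy the Fibonacci recurrence, so
$$\log s_m=5^{-1/2}\varphi^m\log(\mu p^{1/\varphi})+o(1).$$
In that case $s_m\to0$ exactly when $\mu<p^{-1/\varphi}$. By comparison, this inequality is necessary for admissibility when $\varepsilon>0$.

Conversely, suppose it holds, and choose $n$ with $s_{n-1},s_n<1/4$ for $\varepsilon=0$. For small $\varepsilon>0$, these inequalities persist and $\varepsilon(t_n+1)<1/2$. Induction gives $t_{m+1}\le t_n+1/2$ and $s_{m+1}\le s_m/2$ for $m\ge n$. Thus, $\sup_\varepsilon\mu^*=p^{-1/\varphi}$.

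Suppose $C$ exists. Let $g(p)$ be the supremum of the values $\mu$ for which the above tuple belongs to $\mathcal S$ for some $\varepsilon\in(0,1/p)$. Then
$$C^{-1}p^{-1/\varphi}\le g(p)\le p^{-1/\varphi}.$$
By the Tarski–Seidenberg theorem, $g$ is semialgebraic. A positive semialgebraic function on $(0,\infty)$ is asymptotic at infinity to a positive constant times a rational power [11]. This contradicts the irrationality of $\varphi$. $\square$

The usual majorant argument transfers Theorems 1 and 2 to (2). We write $U[x,R]$ for a closed ball.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\mu\le\mu^*$, and let $F$ be continuous on $U[x_0,t^*-t_0]\subseteq\Omega$. Suppose that $x_1,x_2$ are defined, with $\|x_1-x_0\|\le s_0$ and $\|x_2-x_1\|\le\mu$. Suppose also that, for each $m\ge1$, the bounds $\|x_{j+1}-x_j\|\le s_j$, $0\le j\le m$, imply that $L_{m+1}$ is defined and*
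$$\|L_0^{-1}(L_{m+1}-L_0)\|\le1-D_m,\qquad\|L_0^{-1}F(x_{m+1})\|\le N_ms_m. \tag{19}$$
*Then (2) converges to a solution $x^*$ of (1), and $\|x^*-x_m\|\le t^*-t_m$.*

**Proof.** The Banach lemma gives $\|L_{m+1}^{-1}L_0\|\le1/D_m$, so $\|x_{m+2}-x_{m+1}\|\le s_{m+1}$. By induction, $\{x_m\}$ is a Cauchy sequence in the ball and satisfies the stated bound. Its limit solves (1), since $N_ms_m\to0$. $\square$

We now specialize the parameters. In each case, $\|L_0^{-1}F(x_0)\|\le\eta$ with $\eta>0$, the conditions hold on $U[x_0,T]\subseteq\Omega$, and unlisted parameters are zero.

**Case 1: Newton's method.** Let $\ell_0,\ell>0$ be center-Lipschitz and Lipschitz constants of $L_0^{-1}F'$. Then $a_1=\ell/2$, $b_3=\ell_0$ and $\nu=0$. At the positive root of $2\ell_0\delta^2=\ell(1-\delta)$, we have $h(\delta)=0$, $k=k_0$ and $V_m=Z_m$. For $\mu=(1-\delta)e_1$, the steps are geometric by (8), and $t^*=T$. Hence $\mu^*=(1-\delta)e_1$.

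With $t_1=\eta$ and $\mu=\ell_0\eta^2/(2(1-\ell_0\eta))$, this is criterion (31) of [1]; see also [6,9]. In this case the known criterion is already exact for (3), and we obtain no improvement.

**Case 2: Secant method.** Suppose that $\|x_0-x_{-1}\|\le r$ and
$$\|L_0^{-1}([u,v;F]-L_0)\|\le\tfrac{\ell_0}2(\|u-x_0\|+\|v-x_{-1}\|),$$
$$\|L_0^{-1}([u,v;F]-[u',v';F])\|\le\tfrac{\ell}2(\|u-u'\|+\|v-v'\|).$$
Since $F(x_{m+1})=(L_{m+1}-L_m)(x_{m+1}-x_m)$, the estimates required in Corollary 1 hold with
$$a_1=a_2=\tfrac\ell2,\quad b_3=b_4=\tfrac{\ell_0}2,\quad b_6=\tfrac{\ell_0r}2,\quad t_0=0,\quad t_1=\eta,\quad\mu=\frac{(\eta+r)\eta}{e_0+e_1}.$$
Here $T=1/\ell_0-r/2$, $\nu=0$ and $D_m=\ell_0(e_m+e_{m+1})/2$. Define $\delta,\omega\in(0,1)$ by
$$\ell_0\delta^2=\ell(1-\delta),\qquad\delta\omega^2+(1+2\delta)\omega=1+\delta. \tag{20}$$
Then $h(\delta)=0$, $k=2k_0$, and $\delta$ is regular.

**Theorem 4.** *Let $\ell\ge\ell_0>0$. The following hold for the secant parameters and any starting values satisfying (5).*

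*(a) The value $\mu$ is admissible if, for some $m\ge1$, we have $e_1,\dots,e_m>0$ and*
$$s_m\le e_m\Big(1-\delta+\omega\,\frac{e_m-\delta e_{m-1}}{e_m+e_{m-1}}\Big). \tag{21}$$
*Conditions (12) imply (21) for $m=1$.*

*(b) We have $\mu_n\le\mu^*\le\varphi^{1/f_n}\mu_n$ for all $n\ge1$.*

**Proof.** Put $j=\delta/(1-\delta)$ and $z_m=Z_m/k=\delta e_m-e_{m+1}$. By Lemma 1, $V_m=k(z_m+z_{m-1})/2$ and
$$z_{m+1}=z_m+\frac{js_m}{e_m+e_{m+1}}(z_m+z_{m-1}). \tag{22}$$
Since $\ell\ge\ell_0$, we have $\delta\ge1/\varphi$. The relation $\delta=(1-\omega)/(\omega^2+2\omega-1)$ then gives $\omega\le1/\varphi$. It also gives $j=(1-\omega)/(\omega^2+3\omega-2)$, and hence
$$J:=j-\frac1\omega=\frac{2(1-\omega-\omega^2)}{\omega(\omega^2+3\omega-2)}\ge0,\qquad j-1-\omega=\frac{\omega(3+\omega)}2J.$$

(a) Inequality (21) says that
$$H_m:=(e_m+e_{m-1})z_m+\omega e_mz_{m-1}\le0.$$
It implies $s_m\le\frac32(1-\delta)e_m<e_m$, so $e_{m+1}>0$ and $D_m>0$. Use (22) together with
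$$js_m=\delta e_m+jz_m,\qquad e_{m+1}=\delta e_m-z_m,\qquad\delta e_{m-1}=e_m+z_{m-1}.$$
The coefficient of $e_mz_m$ in $H_{m+1}-(\delta/\omega)H_m$ vanishes by (20), leaving
$$H_{m+1}=\frac\delta\omega H_m+Jz_m\Big(\frac{\omega(3+\omega)}2z_m+z_{m-1}\Big).$$
Eliminating $z_{m-1}$ gives
$$H_{m+1}=\frac{\delta e_m+Jz_m}{\omega e_m}H_m-Jz_m^2\Big(\frac{e_m+e_{m-1}}{\omega e_m}-\frac{\omega(3+\omega)}2\Big).$$
The coefficient of $H_m$ is positive, because $z_m\ge-(1-\delta)e_m$ and $J<j$. The last bracket is positive, because $e_{m-1}\ge e_m$ and $\omega<1$. Thus, $H_{m+1}\le0$, and induction proves admissibility.

Under (12), both $z_1$ and $z_1+z_0$ are nonpositive. Therefore,
$$H_1=\big(e_0+(1-\omega)e_1\big)z_1+\omega e_1(z_1+z_0)\le0.$$

(b) For admissible $\mu$, two consecutive $z_m$ cannot both be positive. Otherwise, they would increase from then on by (22), whereas their limit is $-(1-\delta)e_\infty\le0$. If $z_m>0$ with $m\ge1$, we therefore have $z_{m+1}\le0$ and $e_{m+1}<\delta e_m$. Hence,
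$$\frac{\delta^2}{1-\delta}s_m^2\le s_{m+1}(e_m+e_{m+1})\le\delta(1-\delta)(1+\delta)e_m^2.$$
Since $(1+\delta)/\delta\le\varphi^2$, we obtain $s_m\le\varphi(1-\delta)e_m$. This also holds when $z_m\le0$. Apply the proof of Theorem 2(c) with $\Gamma=\varphi$ in (16). $\square$

**Remark 3.** Take $\ell=\ell_0$ and the starting values of Case 2. Then (21) with $m=1$ becomes $\mu(e_0+e_1)\le e_1^2$. This is the classical condition $\ell r/2+\sqrt{2\ell\eta}\le1$ [5].

**Case 3: Newton-type methods.** As in [1,4], suppose that $L_0^{-1}F'$ has Lipschitz constant $\ell_4$ and
$$\|L_0^{-1}(L(v)-L_0)\|\le\ell_2\|v-x_0\|+\ell_3,\qquad\|L_0^{-1}(F'(v)-L(v))\|\le\ell_5\|v-x_0\|+\ell_6.$$
The parameters are $a_1=\ell_4/2$, $a_4=\ell_5$, $a_6=\ell_6$, $b_3=\ell_2$ and $b_6=\ell_3$. The recurrence does not involve $t_{m-1}$. We may therefore take $t_0=t_1=0$ and $\mu=\eta$, so that $\{t_{m+1}\}$ majorizes $\{x_m\}$.

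Here
$$h(\delta)=\delta(1-\delta)(k-k_0)=\delta\Big(\ell_2\delta^2+\frac{\ell_4}2(\delta-1)+\ell_5\Big).$$
When $\ell_2+\ell_5>0$, it has a zero in $(0,1)$ exactly when $\ell_4>2\ell_5$.

**Theorem 5.** *Suppose that $\ell_3+\ell_6<1$, $\ell_4\ge\ell_2+\ell_5>0$ and $\ell_4>2\ell_5$. Let $\delta$ be the zero of $h$ in $(0,1)$. The exact threshold $\eta^*=\mu^*$ satisfies*
$$\frac{(1-\ell_3-\ell_6)^2}{(1-\ell_3)(\ell_2+\ell_4+\ell_5)}\le\Psi(T)\le\eta^*\le\Big(1+\frac{(1-\delta)(k-\ell_2)T}{4(1-\ell_3)}\Big)\Psi(T)\le\frac54\Psi(T). \tag{23}$$

**Proof.** We have $k=k_0$, $\sigma=(1-\delta)(k+B)$, $c_1=c_2=0$ and
$$2c_0=\ell_4-\sigma=(1+\delta)(k-B)\ge0.$$
Thus, $b=B$ and $\delta$ is regular. Since $s_0=0$, criterion (C$_0$) reads $\eta\le\Psi(T)$. Hence $\Psi(T)\le\eta^*$.

Put $D_0=1-\ell_3=\nu+BT$, so that $D_0\ge\sigma T$. Let $I=\int_0^T\Psi(e)\,de$. By convexity, $I\le T\Psi(T)/2$. Differentiating (7) gives $(\nu+Be)\Psi'+k\Psi=\sigma e$. Integration yields
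$$D_0\Psi(T)=\frac\sigma2T^2-(k-B)I. \tag{24}$$
Therefore,
$$\Psi(T)\ge\frac{\sigma T^2}{2D_0+(k-B)T}\ge\frac{\sigma^2T^2}{D_0(2\sigma+k-B)}\ge\frac{\sigma^2T^2}{D_0(\sigma+\ell_4)}.$$
This is the first inequality in (23).

Now take $\eta=\eta^*$. For $m\ge1$, the sequence $t_m,t_m,t_{m+1},t_{m+2},\dots$ satisfies the same recurrence and has limit $T$. By Theorem 2(b), $s_m$ is its threshold. Criterion (C$_0$) then gives $s_m\ge\Psi(e_m)$. Since $\Psi$ is increasing,
$$\sum_{m\ge1}s_m^2\ge\sum_{m\ge1}(e_m-e_{m+1})\Psi(e_m)\ge I.$$
In this case $D_{m-1}=\nu+Be_m$ for all $m\ge1$, so the second equality in (9) also holds for $n=1$. It gives $D_0\eta^*\le\sigma T^2/2-c_0I$. Subtracting (24), we obtain
$$D_0\big(\eta^*-\Psi(T)\big)\le\frac{(1-\delta)(k-B)}2I\le\frac{(1-\delta)(k-B)T}4\Psi(T).$$
The last inequality in (23) follows from $(1-\delta)(k-B)T\le\sigma T\le D_0$. $\square$

**Remark 4.** In the range of Theorem 5, the Dennis–Yamamoto criterion [3,4], in the form used in [1], is $2\ell_4\eta\le(1-\ell_3-\ell_6)^2$. By (23), the criterion $\eta\le\Psi(T)$ contains it, strictly if $\ell_4>\ell_2+\ell_5$.

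## 3. Numerical Experiments

We compare the criteria for identical parameters and starting values. Sufficient bounds are rounded down and upper bounds are rounded up. "None" means that no positive step satisfies the criterion.

**Example 1.** In Case 3, let $\ell_2=1$, $\ell_4=9/2$ and $\ell_3=\ell_5=0$. Then $\delta=3/4$, $k=3$, $\nu=\ell_6$, $T=1-\ell_6$ and
$$\Psi(T)=\frac14\Big(1-\ell_6-\frac{\ell_6}3(1-\ell_6^3)\Big).$$

**Table 1.** Bounds for $\eta$ for a Newton-type method.

| $\ell_6$ | Dennis–Yamamoto | Criterion (12) | $\Psi(T)$ | Upper bound (23) for $\eta^*$ |
|---|---|---|---|---|
| 0.50 | 0.0277 | 0.0833 | 0.0885 | 0.0941 |
| 0.75 | 0.00694 | None | 0.02636 | 0.02720 |
| 0.90 | 0.00111 | None | 0.004675 | 0.004734 |

The constants in the second row are valid on $\Omega=[-1/4,1/4]$, with $x_0=0$, for
$$F(x)=\frac x4-\eta-\int_0^xu\sin(14u)\,du,\qquad L(x)=F'(x)+\frac34.$$
Thus, this method converges for $0<\eta\le27/1024$. With the same constants, the Dennis–Yamamoto criterion requires $\eta\le1/144$.

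**Example 2.** Take the secant parameters with $\ell/\ell_0=25/14$, so that $\delta=5/7$ and $\omega=3/5$. Scale the sequence so that $e_1=1$. Criterion (12) becomes $\mu\le\min\{2,\,4-5s_0\}/7$. For $m=1$ and $m=2$, respectively, criterion (21) becomes
$$\mu\le\frac{26-5s_0}{35(2+s_0)},\qquad63\mu^2+(114+125s_0)\mu\le52.$$

**Table 2.** Bounds for $\mu$ for the secant sequence.

| $s_0$ | Criterion (12) | (21), $m=1$ | (21), $m=2$ | Upper bound for $\mu^*$ |
|---|---|---|---|---|
| 0 | 0.2857 | 0.3714 | 0.3774 | 0.378 |
| 1 | None | 0.2000 | 0.2063 | 0.207 |
| 2 | None | 0.1142 | 0.1394 | 0.141 |

For each value in the last column, direct iteration gives $z_m,z_{m+1}>0$ for some $m\le5$. These values are not admissible, by the proof of Theorem 4(b).

## 4. Conclusions

Under the assumptions of Theorem 2, the unified sequence (3) is well defined with positive denominators and converges exactly when $\mu\le\mu^*$. The threshold is approached from below, at the stated rates, by the explicit criteria (C$_n$). For the value of $\delta$ used in [1], the criterion (C$_1$) already contains the unified criterion of that paper. No semialgebraic criterion reproduces the threshold within a constant factor over the whole family.

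These results concern the majorizing sequence. A particular operator iteration may converge when $\mu>\mu^*$, but proving this requires better estimates than (19).
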